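# Which smooth planar domains are equilibrium sets of convex gradient dynamics with dry friction?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A gradient system with potential $f$ and dry friction potential $\phi$ is at rest on the set $\{x:-\nabla f(x)\in\partial\phi(0)\}$. This set need not be convex, even when $f$ is strongly convex. We determine exactly which smooth bounded planar domains arise in this way, when $f$ ranges over strongly convex functions with locally Lipschitz gradient and $\phi$ over all dry friction potentials, possibly anisotropic. Two conditions are together necessary and sufficient: every boundary arc has total signed curvature greater than $-\pi$, and every interior point has a straight exit whose direction lies in an explicit interval. The first condition is a known obstruction in optimal transport. It implies the second for domains with an axis of symmetry, but not in general. We deduce a characterization of the smooth planar domains onto which some convex body is carried by a diffeomorphic Brenier map, for some smooth positive densities. We also exhibit a domain that satisfies the curvature condition, yet onto which the Brenier map is discontinuous for every convex source and all densities bounded above and away from zero.

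**Mathematics Subject Classifications:** 37N40, 49Q22, 52A30, 52A41, 90C25.

**Key words and phrases:** dry friction; equilibrium set; doubly nonlinear equation; Fenchel duality; close-to-convex domain; Brenier map.

## 1 Introduction and preliminary results

A body subject to dry friction stays at rest as long as the applied force remains below a threshold. A gradient system with dry friction therefore has a whole region of rest points, which serve as approximate minimizers. Much is known about how trajectories approach this region. Our subject is the shape of the region itself.

Adly and Attouch [2] study the doubly nonlinear equation

$$(\mathrm{DRYGRAD})\qquad \dot z(t)+\partial\phi(\dot z(t))+\nabla f(z(t))\ni0,$$

and an inertial system (DRYSTAR) derived from it by time scaling and averaging. We work in $\mathbb R^d$, $d\ge2$, with the following assumptions. The second is the dry friction property of [2, Section 1.1.2].

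$$(\mathcal A)\qquad f \text{ is strongly convex and differentiable, and }\nabla f\text{ is Lipschitz on bounded sets.}$$

$$(\mathrm{DF})\qquad \phi:\mathbb R^d\to\mathbb R\text{ is convex},\quad \min\phi=\phi(0)=0,\quad 0\in\operatorname{int}\partial\phi(0).$$

Then $K=-\partial\phi(0)$ is a convex body, that is, a compact convex set with nonempty interior. The equilibrium set is

$$S(f,\phi)=\{x:\nabla f(x)\in K\}=\nabla f^*(K).\tag{1.1}$$

Any convex body may be used in (1.1). Indeed, after adding a linear function to $f$ we may assume $0\in\operatorname{int}K$, and take for $\phi$ the support function of $-K$.

For Coulomb friction $\phi=r\|\cdot\|$, the set (1.1) is $\{\|\nabla f\|\le r\}$, and it contains the limits of the trajectories of both systems [2, Theorems 2.1 and 4.2]. The dual formulation of [2] uses the variable $g=\nabla f(z)$, in which the equilibrium set becomes convex. In the primal variable it is convex when $f$ is quadratic, as in all the numerical experiments of [2], but not in general. This suggests the following question.

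> *How much of the convexity of the dual equilibrium set survives in the primal space? Which sets are of the form $S(f,\phi)$?*

A *smooth domain* will be a bounded connected open set $\Omega$ with connected $\mathcal C^\infty$ boundary $\operatorname{bd}\Omega$. Its outer unit normal is denoted by $\nu$. The connectedness requirements cost nothing, since (1.1) is homeomorphic to a ball.

**Definition 1.1** *A smooth domain $\Omega$ is* realizable *if $\overline\Omega=S(f,\phi)$ for some $f,\phi$ satisfying $(\mathcal A)$ and* (DF). *It is* smoothly realizable *if, moreover, $f$ can be taken of class $\mathcal C^\infty$ with $\mu I\preceq\nabla^2f\preceq LI$ for some $\mu,L>0$, and $K$ smooth with positive curvature.*

Our main result, Theorem 3.1, states that a smooth planar domain is realizable if and only if it satisfies two conditions. The turning condition (T) says that every boundary arc has total signed curvature greater than $-\pi$. The exit condition (E) says that every interior point sees some boundary point in a direction compatible with the turning of the boundary. Both conditions involve $\Omega$ alone.

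### 1.1 Some historical facts

#### 1.1.1 Dry friction

Finite-time stabilization of oscillators at points of (1.1) was studied by Adly, Attouch and Cabot [3]. The first-order system, its dual and their accelerations are treated in [2]. Adly [1] recently analyzed general dry friction combined with implicit Hessian-driven damping. These works concern convergence to an equilibrium. To our knowledge, the possible equilibrium sets have not been described.

#### 1.1.2 Gradient images of convex sets

The closest earlier results come from optimal transport. By a theorem of Wolfson [14] and Urbas [13], the Brenier map between uniform measures, from a convex planar domain onto $\Omega$, cannot be a diffeomorphism of the closures if (T) fails. Chodosh, Jain, Lindsey, Panchev and Rubinstein [5] reproved this, and showed that the map is discontinuous when some arc has total curvature less than $-\pi$. The necessity of (T) below is their argument. The necessity of (E) and the sufficiency of the two conditions are the new parts.

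More recently, McCann and Rakshit [10] described the discontinuity set of a given transport problem, and Rakshit and Sen [12] constructed explicit smooth optimal maps from a disc onto nonconvex domains. In our problem only the target is prescribed.

#### 1.1.3 Close-to-convex domains and cable networks

Condition (T) is the boundary form of Kaplan's criterion for close-to-convexity [7]. Lewandowski [8] identified close-to-convex domains with those whose complement is a union of non-crossing half-lines. Lemma 3.1 is a smooth version of that fact. We also use Maxwell's correspondence between balanced networks under tension and convex piecewise affine functions [9]. See Milton [11] for the loads that such networks can support.

### 1.2 Contents

Section 2 reduces realizability, in every dimension, to a condition on the boundary. Section 3 contains the planar characterization. Section 4 gives the consequences for optimal transport, and Section 5 presents two examples. Two technical lemmas are proved in the appendix.

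## 2 Equilibrium sets: general dimension

### 2.1 A boundary criterion

Let $N_K(g)$ be the normal cone to $K$ at $g$. A *certificate* for $\Omega$ is a pair formed by a convex function $F:\mathbb R^d\to\mathbb R$ and a convex body $K$ such that, for all $x\in\operatorname{bd}\Omega$ and all $g\in\partial F(x)$,

$$g\in\operatorname{bd}K\qquad\text{and}\qquad\langle n,\nu(x)\rangle>0\quad\text{for all } n\in N_K(g)\setminus\{0\}.\tag{2.1}$$

No smoothness or strict convexity is required. In Section 3, $F$ will be piecewise affine and $K$ a polygon.

**Theorem 2.1** *For a smooth domain $\Omega\subset\mathbb R^d$, the following are equivalent:*

(i) *$\Omega$ is realizable;*

(ii) *$\Omega$ has a certificate;*

(iii) *$\Omega$ is smoothly realizable.*

*The equivalence remains true if $K$ is required to be a Euclidean ball in all three statements.*

**Proof.** Clearly (iii) implies (i).

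(i) $\Rightarrow$ (ii). We show that $(f,K)$ is a certificate. Let $x\in\operatorname{bd}\Omega$ and $g=\nabla f(x)$. Since $x$ is a limit of points outside $\overline\Omega$, we have $g\in\operatorname{bd}K$. Suppose that a unit vector $n\in N_K(g)$ satisfies $\langle n,\nu(x)\rangle\le0$. There are then points $x_t=x+tn+o(t)$ in $\overline\Omega$ as $t\downarrow0$. If $\mu$ is the strong convexity constant, $(\mathcal A)$ gives

$$0\ge\langle n,\nabla f(x_t)-g\rangle=\langle n,\nabla f(x+tn)-\nabla f(x)\rangle+o(t)\ge\mu t+o(t),$$

a contradiction.

(ii) $\Rightarrow$ (iii). Let $(F,K)$ be a certificate.

*Step 1: the conjugate sends $\operatorname{int}K$ into $\Omega$.* Let $p\in\operatorname{int}K$, and let $x$ minimize $F-\langle p,\cdot\rangle$ over $\overline\Omega$. Suppose $x\in\operatorname{bd}\Omega$. The directional derivatives at $x$ are nonnegative in all inward directions, so $x$ is also a minimizer over the tangent half-space. Hence $g-p=-t\nu(x)$ for some $g\in\partial F(x)$ and $t\ge0$. For $n\in N_K(g)\setminus\{0\}$, condition (2.1) yields the contradiction

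$$0<\langle n,g-p\rangle=-t\langle n,\nu(x)\rangle\le0.$$

Thus $x\in\Omega$, and $x$ is a global minimizer by convexity. The convex set $\partial F^*(p)$ of global minimizers meets $\Omega$ and avoids $\operatorname{bd}\Omega$, so it lies in $\Omega$.

Consequently, the convex Lipschitz function

$$u(p)=\max_{x\in\overline\Omega}\{\langle p,x\rangle-F(x)\}$$

coincides with $F^*$ on $\operatorname{int}K$, and hence on $K$ by taking limits along segments. It satisfies

$$\partial u(p)\subset\Omega\qquad\text{for all }p\in\operatorname{int}K.\tag{2.2}$$

*Step 2: smoothing.* Choose smooth convex bodies $K_j\subset\operatorname{int}K$ with positive curvature that converge to $K$. If $K$ is a ball, choose balls. Let $n_j$ be the outer unit normal of $K_j$.

Let $u_j$ be the mollification of $u$ at scale $\varepsilon_j$, plus $\varepsilon_j\|\cdot\|^2$. Its Hessian is bounded and uniformly positive definite. As the scale tends to zero, limits of gradients of these functions along convergent sequences are subgradients of $u$. By (2.2) and the compactness of $K_j$, we can therefore choose $\varepsilon_j\to0$ so that $\nabla u_j(K_j)\subset\Omega$.

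We claim that, for $j$ large, all $g\in\operatorname{bd}K_j$ and $t\ge0$ satisfy

$$x=\nabla u_j(g)+t\,n_j(g)\in\operatorname{bd}\Omega\quad\Longrightarrow\quad\langle n_j(g),\nu(x)\rangle>0.\tag{2.3}$$

Otherwise, along a subsequence of counterexamples,

$$x_j\to x\in\operatorname{bd}\Omega,\qquad g_j\to g\in K,\qquad n_j(g_j)\to n\in N_K(g),$$

with $\|n\|=1$ and $\langle n,\nu(x)\rangle\le0$. The point $g_j$ maximizes $\langle x_j,\cdot\rangle-u_j$ over $K_j$. In the limit, $g$ maximizes $\langle x,\cdot\rangle-F^*$ over $K$. The unconstrained maximizers form the nonempty set $\partial F(x)\subset K$. Hence $g\in\partial F(x)$, which contradicts (2.1).

*Step 3: fitting the boundary exactly.* Fix $j$ for which (2.3) holds. Each half-line in (2.3) starts in $\Omega$ and can meet $\operatorname{bd}\Omega$ only transversally and outward. It therefore meets it exactly once, at $t=\rho(g)>0$. The function $\rho$ is smooth by the implicit function theorem.

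Lemma A.1 provides a smooth convex function $w$ with bounded Hessian such that $\nabla w=\rho\,n_j$ on $\operatorname{bd}K_j$. Set $U=u_j+w$. Then $\nabla U$ is a diffeomorphism of $\mathbb R^d$ that maps $\operatorname{bd}K_j$ into $\operatorname{bd}\Omega$. The image is open and closed in $\operatorname{bd}\Omega$, hence equal to it. By the Jordan–Brouwer theorem, $\nabla U(K_j)=\overline\Omega$. The function $f=U^*$ and the body $K_j$ give (iii). ■

**Remark 2.1** The normals in (2.1) have a dynamical meaning. For a smooth realization in which $\phi$ is the support function of $-K$, (DRYGRAD) reads

$$\dot z=-\big(\nabla f(z)-\operatorname{proj}_K\nabla f(z)\big).$$

Just outside $\overline\Omega$, this field is $\operatorname{dist}(\nabla f(z),K)$ times a smooth field. The latter equals $-n$ on $\operatorname{bd}\Omega$, where $n$ is the outer unit normal to $K$ at $\nabla f(z)$, and it is transversal there by (2.1). So every boundary point is the limit of a nonconstant trajectory, which arrives in the direction $-n$.

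### 2.2 The particular case of Coulomb friction

A nonempty convex subset of a sphere is a singleton. After a translation and a scaling of the gradients, the last assertion of Theorem 2.1 takes the following form.

**Corollary 2.1** *Let $r>0$, and let $\Omega\subset\mathbb R^d$ be a smooth domain. Then $\overline\Omega=\{\|\nabla f\|\le r\}$ for some $f$ satisfying $(\mathcal A)$ if and only if some convex function $F:\mathbb R^d\to\mathbb R$ is differentiable at every point of $\operatorname{bd}\Omega$ and satisfies there*

$$\|\nabla F\|=1,\qquad\langle\nabla F,\nu\rangle>0.$$

For instance, $F=\|\cdot\|$ works for every smooth domain with $\langle x,\nu(x)\rangle>0$ on its boundary, that is, for every domain that is strictly star-shaped about the origin.

## 3 Equilibrium sets: case of the plane

### 3.1 Exits and ray fields

Write $e(a)=(\cos a,\sin a)$, and let $v^\perp$ be the rotation of $v$ by $\pi/2$. Let $\gamma$ be a regular $\ell$-periodic counterclockwise parametrization of $\operatorname{bd}\Omega$. We write

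$$\nu(\gamma(s))=e(\beta(s)),\qquad\gamma'=\|\gamma'\|\,e(\beta)^\perp,\qquad\beta(s+\ell)=\beta(s)+2\pi,$$

with $\beta$ smooth. The total signed curvature of the arc from $s$ to $t$ is $\beta(t)-\beta(s)$. Define

$$\theta^-(s)=\max_{t\le s}\beta(t)-\frac\pi2,\qquad\theta^+(s)=\min_{t\ge s}\beta(t)+\frac\pi2.\tag{3.1}$$

These functions are continuous and nondecreasing, and they increase by $2\pi$ over a period. If $\theta^-(s)<a<\theta^+(s)$, then $|a-\beta(s)|<\pi/2$.

**Definition 3.1** *Let $c\in\Omega$, let $v$ be a unit vector, and let $\gamma(s)$ be the first point at which $c+\mathbb R_+v$ meets $\operatorname{bd}\Omega$. We call $v$ an* exit from $c$ *if $v=e(a)$ for some $a\in\,]\theta^-(s),\theta^+(s)[$.*

An exit meets the boundary transversally, so the first hitting point varies continuously near $(c,v)$. Being an exit is therefore an open condition on $(c,v)$. We consider three conditions.

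- **(T)** $\beta(t)-\beta(s)>-\pi$ whenever $s\le t$. Equivalently, $\theta^-<\theta^+$ everywhere.
- **(E)** There is an exit from every point of $\Omega$.
- **(Y)** For some $c\in\Omega$, the convex hull of the exits from $c$ contains $0$.

A *ray field* is a smooth function $\theta$ such that

$$\theta'>0,\qquad\theta(s+\ell)=\theta(s)+2\pi,\qquad|\theta-\beta|<\pi/2.$$

To a ray field we attach the map $\Psi(s,t)=\gamma(s)+t\,e(\theta(s))$.

**Lemma 3.1** (i) *Every ray field satisfies $\theta^-<\theta<\theta^+$. In particular, its existence implies* (T).

(ii) *Assume* (T). *Let $s_1<\dots<s_m<s_1+\ell$ and $a_1<\dots<a_m<a_1+2\pi$, with $\theta^-(s_i)<a_i<\theta^+(s_i)$. Then some ray field satisfies $\theta(s_i)=a_i$ for all $i$.*

(iii) *For every ray field, $\Psi$ is a diffeomorphism from $(\mathbb R/\ell\mathbb Z)\times[0,+\infty[$ onto $\mathbb R^2\setminus\Omega$.*

**Proof.** (i) For $t\le s$ we have $\beta(t)-\pi/2<\theta(t)\le\theta(s)$, and the maximum in (3.1) is attained. The other inequality is symmetric.

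(ii) Take a smooth function $\lambda$ with $\lambda'>0$, $\lambda(s+\ell)=\lambda(s)+2\pi$ and $\lambda(s_i)=a_i$. For $\varepsilon>0$ small, the median $\theta_0$ of $\theta^-+\varepsilon$, $\lambda$ and $\theta^+-\varepsilon$ is nondecreasing, lies strictly between $\theta^-$ and $\theta^+$, and takes the prescribed values.

For $\eta>0$ small, $(1-\eta)\theta_0+\eta\lambda$ has the same properties, and its difference quotients have a positive lower bound. Mollification preserves this bound and changes the function by an arbitrarily small amount. We then restore the values $a_i$ by adding small multiples of fixed periodic bump functions.

(iii) For $t\ge0$,

$$\det(\partial_t\Psi,\partial_s\Psi)=\|\gamma'\|\cos(\theta-\beta)+t\theta'>0.$$

Glue the half-cylinder to $\overline\Omega$ along the boundary. Since $e(\theta)$ points outward, the identity of $\overline\Omega$ and $\Psi$ together define a local homeomorphism from the resulting connected surface to $\mathbb R^2$. This map is proper, hence a covering. It is bijective because $\mathbb R^2$ is simply connected. ■

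### 3.2 The characterization

**Theorem 3.1** *For a smooth domain $\Omega\subset\mathbb R^2$, the following are equivalent:*

(i) *$\Omega$ is realizable;*

(ii) *$\Omega$ is smoothly realizable;*

(iii) *$\Omega$ satisfies* (T) *and* (E);

(iv) *$\Omega$ satisfies* (T) *and* (Y).

**Proof.** Theorem 2.1 gives (i) $\Leftrightarrow$ (ii).

(ii) $\Rightarrow$ (iii). The map $\nabla f$ is an orientation-preserving diffeomorphism from $\overline\Omega$ onto $K$. Let $n(s)$ be the outer unit normal to $K$ at $\nabla f(\gamma(s))$. It turns counterclockwise with positive speed. By the chain rule, $\nu$ is a positive multiple of $\nabla^2f\,n$, so $\langle n,\nu\rangle>0$. Thus $n=e(\theta)$ for a ray field $\theta$, and (T) holds.

To find an exit from $c\in\Omega$, we use a Bregman projection in the dual space. The function $B(g)=f^*(g)-\langle c,g\rangle$ is coercive, and its only critical point is $\nabla f(c)\in\operatorname{int}K$. Its minimum over $\mathbb R^2\setminus\operatorname{int}K$ is therefore attained at a boundary point $\bar g=\nabla f(x)$, with $x=\gamma(s)$. The optimality condition reads

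$$x-c=\nabla B(\bar g)=t\,n(s),\qquad t>0.$$

Set $x_\tau=c+\tau(x-c)$. For $\tau>0$,

$$\frac d{d\tau}B(\nabla f(x_\tau))=\tau\,\langle\nabla^2f(x_\tau)(x-c),x-c\rangle>0.$$

Hence $B(\nabla f(x_\tau))<B(\bar g)$ for $0\le\tau<1$. By the minimality of $\bar g$, this forces $\nabla f(x_\tau)\in\operatorname{int}K$, that is, $x_\tau\in\Omega$. So $x$ is the first boundary point on $c+\mathbb R_+n(s)$, and $n(s)$ is an exit by Lemma 3.1(i).

(iii) $\Rightarrow$ (iv). Every $z\in\overline\Omega$ has an open neighborhood $O_z$ and a unit vector $v_z$ with the following two properties:

- $v_z$ is an exit from every point of $O_z\cap\Omega$;
- $\langle v_z,\nu\rangle>0$ on $O_z\cap\operatorname{bd}\Omega$.

For $z\in\Omega$ this follows from (E) and openness, with $O_z\subset\Omega$. For $z=\gamma(s)$, take $v_z=e(a)$ with $\theta^-(s)<a<\theta^+(s)$, which is possible by (T).

A partition of unity combines finitely many $v_z$ into a continuous vector field on $\overline\Omega$ that points strictly outward along the boundary. By the Poincaré–Hopf theorem, it vanishes at some $c\in\Omega$. Its value at $c$ is a convex combination of exits from $c$, which proves (Y).

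(iv) $\Rightarrow$ (i). This follows from Proposition 3.1 below and Theorem 2.1. ■

### 3.3 Construction of a certificate

**Proposition 3.1** *Under* (T) *and* (Y), *the smooth planar domain $\Omega$ has a certificate $(F,K)$ with $F$ piecewise affine and $K$ a polygon.*

The *crease set* of a convex piecewise affine function is the set where it is not differentiable. One may picture it as a network of cables under tension. We shall make many cables leave $\Omega$ along a ray field, while those that hold them in balance stay inside $\Omega$.

**Proof.** *Step 1: three convex sectors.* Take the point $c$ of (Y) as the origin. By Carathéodory's theorem, either three exits form a triangle with $0$ in its interior, or two exits are opposite. In the second case we replace one of them by two nearby exits, one on each side. So we may assume the first case.

Let $x_i=\gamma(s_i)$ be the corresponding boundary points, with $s_1<s_2<s_3<s_4:=s_1+\ell$. Write the exits as $e(a_i)$ with $\theta^-(s_i)<a_i<\theta^+(s_i)$, so that $a_4=a_1+2\pi$.

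The segments $[0,x_i]$ divide $\Omega$ into three Jordan domains. The $i$-th is bounded, in counterclockwise order, by $[0,x_i]$, the arc $\Gamma_i=\gamma([s_i,s_{i+1}])$ and $[x_{i+1},0]$. Its interior angle $\omega_i$ at the origin lies in $]0,\pi[$. With $\beta_i=\beta(s_i)$, the theorem of turning tangents gives

$$\Big(\beta_i-a_i+\frac\pi2\Big)+(\beta_{i+1}-\beta_i)+\Big(a_{i+1}-\beta_{i+1}+\frac\pi2\Big)+(\pi-\omega_i)=2\pi.$$

The first and third terms are indeed the exterior angles at $x_i$ and $x_{i+1}$, because they lie in $]0,\pi[$. Hence

$$a_{i+1}-a_i=\omega_i\in\,]0,\pi[.$$

Let $Q_i=\{t\,e(a):t>0,\ a_i<a<a_{i+1}\}$, an open convex cone. By Lemma 3.1(ii), there is a ray field $\theta$ with $\theta(s_i)=a_i$. Set $n(s)=e(\theta(s))$.

For $\delta>0$ small, $\Psi$ is a diffeomorphism from $(\mathbb R/\ell\mathbb Z)\times[-\delta,+\infty[$ onto the complement of a smooth domain $D$ with $\overline D\subset\Omega$. This complement is the disjoint union of the half-lines

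$$R_s=y(s)+\mathbb R_+n(s),\qquad y(s)=\gamma(s)-\delta n(s).$$

The half-line $\mathbb R_+e(a_i)$ follows the coordinate line $s=s_i$ near $x_i$ and beyond it. Its remaining part is a compact subset of $\Omega$. So $\mathbb R_+e(a_i)\setminus D=R_{s_i}$ for $\delta$ small.

The union of the $R_s$ with $s_i<s<s_{i+1}$ is connected and avoids the three half-lines $\mathbb R_+e(a_k)$. It meets $Q_i$, since $\langle\gamma'(s_i),e(a_i)^\perp\rangle>0$, and therefore lies in $Q_i$. As this holds for each $i$,

$$Q_i\setminus D=\bigcup_{s_i<s<s_{i+1}}R_s.\tag{3.2}$$

*Step 2: anchoring one ray.* Fix $i$ and $\sigma\in\,]s_i,s_{i+1}[$. We construct a convex piecewise affine function on $\mathbb R^2$ whose crease set coincides, in a neighborhood of $\Gamma_i$, with a finite union of rays $R_s$, $s_i<s<s_{i+1}$, including $R_\sigma$.

The field $n$ is transversal to $\operatorname{bd}D$ and points outward. By compactness, there are $\eta,\ell_0>0$ such that, for every $s$ and every unit vector $v$ with $\|v-n(s)\|\le\eta$,

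$$y(s)-tv\in D\qquad\text{for }0<t\le\ell_0.\tag{3.3}$$

Start with $\sigma_0=\sigma$, $\lambda_0=1$ and $P_0=n(\sigma_0)$. Suppose that we have $\sigma_k\in\,]s_i,s_{i+1}[$ and a vector $P_k$ with

$$P_k\in Q_i,\qquad\Big\|\frac{P_k}{\|P_k\|}-n(\sigma_k)\Big\|\le\eta.\tag{3.4}$$

Put $y_k=y(\sigma_k)$. By (3.2) and (3.3), the open half-line $\{y_k-tP_k:t>0\}$ begins in $D\cap Q_i$. Let $y_{k+1}$ be its first point outside this set.

If $y_{k+1}\in\operatorname{bd}Q_i$, we stop. Otherwise $y_{k+1}\in Q_i\cap\operatorname{bd}D$, so $y_{k+1}=y(\sigma_{k+1})$ with $\sigma_{k+1}\in\,]s_i,s_{i+1}[$. We then set

$$P_{k+1}=P_k+\lambda_{k+1}n(\sigma_{k+1}).\tag{3.5}$$

Since $n(\sigma_{k+1})\in Q_i$, property (3.4) holds at rank $k+1$ once $\lambda_{k+1}>0$ is large enough.

The process terminates. Indeed, let $b$ be the unit bisector of $Q_i$, so that $\langle b,y_k\rangle>0$. At every step that does not stop, (3.3) and (3.4) give

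$$\langle b,y_{k+1}\rangle\le\langle b,y_k\rangle-\ell_0\cos(\omega_i/2),$$

and $\cos(\omega_i/2)>0$ because $\omega_i<\pi$. Let $m$ be the index for which $y_{m+1}\in\operatorname{bd}Q_i$.

Consider the weighted network consisting of:

- the rays $R_{\sigma_k}$, with weights $\lambda_k$, for $0\le k\le m$;
- the segments $[y_k,y_{k+1}]$, with weights $\|P_k\|$, for $0\le k<m$;
- the half-line $y_m-\mathbb R_+P_m$, with weight $\|P_m\|$.

With $P_{-1}=0$, the weighted directions issuing from $y_k$ add up to $\lambda_kn(\sigma_k)+P_{k-1}-P_k$, which vanishes by (3.5). By Lemma A.2, the network is the crease set of a convex piecewise affine function.

All the segments lie in $\overline D$, and so does $[y_m,y_{m+1}]$. Beyond $y_{m+1}$, the last half-line lies outside $\overline{Q_i}$, because $\overline{Q_i}+Q_i\subset Q_i$. Since $\Gamma_i\subset\overline{Q_i}\setminus\overline D$, only the rays $R_{\sigma_k}$ meet a small neighborhood of $\Gamma_i$. This is the required function.

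*Step 3: joining the sectors.* Set $\kappa=\pi/2-\max|\theta-\beta|>0$. By adding finitely many functions from Step 2, we obtain convex piecewise affine functions $h_i$ and finite sets $\Sigma_i\subset\,]s_i,s_{i+1}[$ such that:

- near $\Gamma_i$, the crease set of $h_i$ is $\bigcup_{s\in\Sigma_i}R_s$;
- the values of $\theta$ at consecutive points of $\{s_i\}\cup\Sigma_i\cup\{s_{i+1}\}$ differ by less than $\kappa/3$.

Choose $m_i>0$ with $\sum_{i=1}^3m_ie(a_i)=0$. With indices modulo $3$, there are vectors $p_i$ such that $p_i-p_{i-1}=m_ie(a_i)^\perp$. The cone $Q_i$ is exactly the set where $\langle p_i,\cdot\rangle$ strictly exceeds the other two linear forms. For $\varepsilon>0$ small, define

$$F(x)=\max_{1\le i\le3}\{\langle p_i,x\rangle+\varepsilon h_i(x)\}.$$

Fix a small disc about each $x_i$ on which $h_{i-1}$ and $h_i$ are affine. On this disc, $F$ is the maximum of the two affine functions of indices $i-1$ and $i$. Its crease is a line that converges to $\mathbb R e(a_i)$ as $\varepsilon\to0$, and therefore crosses $\operatorname{bd}\Omega$ exactly once in the disc. Near the part of $\Gamma_i$ outside the discs, which lies in a compact subset of $Q_i$, we have $F=\langle p_i,\cdot\rangle+\varepsilon h_i$.

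Thus, for $\varepsilon$ small, $\gamma$ meets the crease set of $F$ at finitely many parameters $t_1<\dots<t_N<t_1+\ell$. Near $\gamma(t_j)$, the crease is a line of direction $e(b_j)$. We have $b_j=\theta(t_j)$, except for three indices, for which $(t_j,b_j)\to(s_i,a_i)$ as $\varepsilon\to0$. Extending by $t_{j+N}=t_j+\ell$ and $b_{j+N}=b_j+2\pi$, we may therefore assume

$$0<b_{j+1}-b_j<\kappa/3,\qquad|b_j-\theta(t_j)|<\kappa/3.\tag{3.6}$$

*Step 4: the friction polygon.* On $\gamma(]t_j,t_{j+1}[)$, the gradient of $F$ is a constant $g_j$, and $\partial F(\gamma(t_j))=[g_{j-1},g_j]$. Since $\langle\gamma'(t_j),e(b_j)^\perp\rangle>0$, convexity gives

$$g_j-g_{j-1}=\mu_j\,e(b_j)^\perp,\qquad\mu_j>0.$$

The closed polygonal line through the $g_j$ thus turns left at each vertex, by an angle less than $\pi$, and by $2\pi$ in total. It bounds a convex polygon $K$, whose outer normal along $[g_{j-1},g_j]$ is $e(b_j)$.

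Let $s\in[t_j,t_{j+1}[$ and $g\in\partial F(\gamma(s))$. Then $g\in[g_{j-1},g_j]\subset\operatorname{bd}K$. Every unit vector of $N_K(g)$ has the form $e(a)$ with $b_{j-1}\le a\le b_{j+1}$. By (3.6),

$$b_j-\kappa/3<\theta(s)<b_{j+1}+\kappa/3,$$

so $|a-\theta(s)|<\kappa$. It follows that $|a-\beta(s)|<\pi/2$, which is (2.1). ■

### 3.4 A particular case: domains with an axis of symmetry

**Corollary 3.1** *A smooth planar domain that is symmetric with respect to a line is realizable if and only if it satisfies* (T).

**Proof.** Assume (T), and parametrize by arc length. The reflection acts on $\operatorname{bd}\Omega$ as an orientation-reversing involution, so it has exactly two fixed points there. The axis meets the boundary orthogonally at these points, and the open segment between them lies in $\Omega$.

If $\gamma(s_0)$ is one of them, then $\beta(s_0+t)+\beta(s_0-t)=2\beta(s_0)$. The nonempty interval $]\theta^-(s_0),\theta^+(s_0)[$ is therefore centered at $\beta(s_0)$. Both directions of the axis are thus exits from the midpoint of the segment, and (Y) holds. Theorem 3.1 concludes the proof. ■

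## 4 Optimal transport associated with the dual formulation

The Brenier map between two probability densities is the gradient of a convex function that pushes the first onto the second. It is unique almost everywhere. In view of (1.1), Theorem 3.1 has the following consequence.

**Theorem 4.1** *A smooth planar domain $\Omega$ satisfies* (T) *and* (E) *if and only if there are a smooth convex body $K$, and smooth positive probability densities on $K$ and $\overline\Omega$, whose Brenier map is a diffeomorphism from $K$ onto $\overline\Omega$. In that case, the smooth positive density on $\overline\Omega$ can be prescribed arbitrarily.*

**Proof.** Under (T) and (E), take a smooth realization, and equip $K$ with the image under $\nabla f$ of the prescribed density. The Brenier map is then $\nabla f^*$.

Conversely, let $\nabla u:K\to\overline\Omega$ be such a diffeomorphism. Then $\nabla^2u$ is positive definite on $K$. Hence $F(x)=\max_{g\in K}\{\langle x,g\rangle-u(g)\}$ is differentiable, and $\nabla F=(\nabla u)^{-1}$ on $\overline\Omega$. At corresponding boundary points, $\nu$ is a positive multiple of $(\nabla^2u)^{-1}n$, where $n$ is the outer normal to $K$. So $(F,K)$ is a certificate, and Theorems 2.1 and 3.1 apply. ■

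A weak form of (E) is necessary even for interior continuity, in every dimension. We use the following theorem of Caffarelli [4]. For densities bounded above and away from zero on two bounded domains, with convex target, the Brenier potential is not affine on any segment of the source domain.

**Theorem 4.2** *Let $K\subset\mathbb R^d$ be a convex body and $\Omega\subset\mathbb R^d$ a smooth domain, equipped with probability densities bounded above and away from zero. Suppose that the Brenier map from $K$ to $\Omega$ has a continuous representative on $\operatorname{int}K$. Then from every $c\in\Omega$ there starts a half-line whose intersection with $\Omega$ is connected.*

**Proof.** The potential $u$ is convex and Lipschitz on $K$. By assumption it is of class $\mathcal C^1$ in $\operatorname{int}K$, and $\nabla u(\operatorname{int}K)\subset\overline\Omega$. Set

$$F(x)=\max_{g\in K}\{\langle x,g\rangle-u(g)\},\qquad G(x)=\max_{g\in\operatorname{bd}K}\{\langle x,g\rangle-u(g)\}.$$

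We first show that $\{F>G\}=\Omega$. If $F(x)>G(x)$, the first maximum is attained at an interior point $g$, so $x=\nabla u(g)\in\overline\Omega$. Being open, $\{F>G\}$ lies in $\Omega$.

If $F(x)=G(x)$, take a maximizer $g\in\operatorname{bd}K$ and a unit vector $n\in N_K(g)$. Then $F(x+tn)=F(x)+t\langle n,g\rangle$ for $t\ge0$. Since $F$ is a Brenier potential from $\Omega$ to the convex set $K$, Caffarelli's theorem implies $x\notin\Omega$.

Now let $g\in\operatorname{bd}K$ attain the maximum defining $G(c)$, and let $n\in N_K(g)$ be a unit vector. For $t\ge0$ we have $G(c+tn)=G(c)+t\langle n,g\rangle$. Therefore

$$(F-G)(c+tn)=\max_{p\in K}\{\langle c,p\rangle-u(p)+t\langle n,p-g\rangle\}-G(c)$$

is nonincreasing in $t$. The set of $t\ge0$ where it is positive is an interval. ■

## 5 Illustrations

**Example 5.1 (A pinwheel: (T) does not imply (E)).** The map

$$\Phi(s,t)=t\,e(s)+e(s)^\perp=\sqrt{1+t^2}\;e(s+\operatorname{arccot}t)$$

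is a diffeomorphism from $(\mathbb R/2\pi\mathbb Z)\times\,]0,+\infty[$ onto $\{\|x\|>1\}$. Let $\rho(s)=2+\cos22s$. Let $\Omega$ be the union of the closed unit disc and $\{\Phi(s,t):0<t<\rho(s)\}$. In complex notation, its boundary is the analytic curve

$$\gamma(s)=(2+\mathrm i+\cos22s)\,\mathrm e^{\mathrm is}.$$

Since $\langle\gamma'(s),e(s)^\perp\rangle=\rho(s)>0$, the function $\theta(s)=s$ is a ray field, for the appropriate determination of $\beta$. So (T) holds.

Outside the unit disc, the half-line of polar angle $a$ consists of the points $\Phi(a-\operatorname{arccot}t,\,t)$. As $t$ runs through $]1,3[$, the first coordinate increases through an interval of length

$$\operatorname{arccot}1-\operatorname{arccot}3=\arctan\tfrac12>\tfrac{3\pi}{22}.$$

It therefore passes through a value where $\rho=1$, and later through one where $\rho=3$. So every half-line from the origin leaves $\overline\Omega$ and then re-enters $\Omega$. By Lemma 3.1(ii) and (iii), an exit never does this. Hence (E) fails.

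This domain is not an equilibrium set for any $f,\phi$ satisfying $(\mathcal A)$ and (DF). By Theorem 4.2, the Brenier map onto it is discontinuous for every convex source and all densities bounded above and away from zero, although the criterion of [5] does not apply. The domain is centrally symmetric, so the axis in Corollary 3.1 cannot be replaced by a center.

**Example 5.2 (A wavy disc: anisotropy matters).** For an integer $k\ge1$, let

$$\Omega_k=\{(x_1,x_2):x_1^2+(x_2-2\cos k\pi x_1)^2<1\}.$$

The normal points strictly upward on the open upper arc and strictly downward on the open lower arc. So $\beta$ lies successively in $]0,\pi[$ and $]\pi,2\pi[$, and (T) holds. The domain is symmetric about the vertical axis, hence realizable by Corollary 3.1.

For large $k$, it is not realizable with Coulomb friction. Suppose that $\overline{\Omega_k}=\{\|\nabla f\|\le r\}$, where $f$ may be taken smooth and strongly convex by Theorem 2.1. The norm of the gradient decreases along steepest descent, so every point of $\overline{\Omega_k}$ is joined to the minimizer by an orbit contained in $\overline{\Omega_k}$.

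A bounded planar gradient orbit of a smooth convex function has length at most $8\pi+2$ times the distance between its endpoints [6]. Since $\operatorname{diam}\Omega_k<7$, any two points would be joined in $\overline{\Omega_k}$ by a path of length at most $14(8\pi+2)$. However, a path from $x_1=-1$ to $x_1=1$ has heights alternately at least $1$ and at most $-1$ at the abscissas $j/k$. Its length is at least $4k$, a contradiction for large $k$.

## 6 Conclusion, perspective

For smooth planar domains and strongly convex potentials, with the friction free to be anisotropic, the convexity of the dual equilibrium set imposes exactly the conditions (T) and (E) on the primal one. Requiring smooth potentials and smooth, positively curved friction sets does not reduce the class of possible shapes.

Three questions remain. For a prescribed friction, in particular Coulomb friction, we have no criterion in terms of $\Omega$ alone. Corollary 2.1 involves an auxiliary function, and Example 5.2 shows that the Coulomb class is strictly smaller. In dimension $d\ge3$, Theorem 2.1 holds, but we know no analogue of (T) and (E) that characterizes realizability. Finally, we do not know whether both densities in Theorem 4.1 can be taken uniform.

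## A Auxiliary results

### A.1 Prescribing a normal derivative

**Lemma A.1** *Let $C\subset\mathbb R^d$ be a smooth convex body with positive curvature and outer unit normal $n$. Let $\rho>0$ be smooth on $\operatorname{bd}C$. There is a convex function $w\in\mathcal C^\infty(\mathbb R^d)$ with bounded Hessian such that $\nabla w=\rho n$ on $\operatorname{bd}C$.*

**Proof.** We may assume $0\in\operatorname{int}C$. Let $q$ be the square of the gauge of $C$, minus $1$. Away from the origin, $q$ is smooth and its Hessian is bounded and uniformly positive definite.

Extend $a=\rho/\|\nabla q\|$ smoothly from $\operatorname{bd}C$ to a neighborhood, and set $w_0=aq$. On $\operatorname{bd}C$ we have $w_0=0$ and $\nabla w_0=\rho n$, and $\nabla^2w_0$ is positive definite on tangent vectors. The function $w_1=w_0+Mw_0^2$ has the same gradient there, and its Hessian there is $\nabla^2w_0+2M\rho^2n\otimes n$. For $M$ large, this is positive definite. Hence, on some collar $\{|q|\le3\delta\}$, the function $w_1$ has positive definite Hessian and the sign of $q$.

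Choose $\varepsilon>0$ with $w_1<-\varepsilon$ on $\{-3\delta\le q\le-2\delta\}$. Let $\chi$ be smooth, convex, nondecreasing, constant on $]-\infty,-\varepsilon]$, and such that $\chi'(0)=1$. Extended inward by a constant, $w_2=\chi\circ w_1$ is smooth and convex on $\{q<3\delta\}$.

Let $\xi$ be a smooth cutoff equal to $1$ on $\{q\le\delta\}$ and to $0$ on $\{q\ge2\delta\}$. Let $\zeta$ be smooth and convex, zero on $]-\infty,0]$, with $\zeta'=1$ on $[\delta,+\infty[$. The function $\zeta\circ q$ is smooth and convex, and its Hessian is uniformly positive definite on $\{q\ge\delta\}$. For $M'$ large, $w=\xi w_2+M'\zeta\circ q$ has the required properties. ■

### A.2 Maxwell's correspondence

**Lemma A.2** *Consider finitely many closed segments and half-lines $E\subset\mathbb R^2$ with weights $m_E>0$. Suppose that at every endpoint $y$ we have $\sum m_E\tau_{E,y}=0$. Here the sum runs over the $E$ having $y$ as an endpoint, and $\tau_{E,y}$ is the unit vector pointing from $y$ into $E$. Then the union of the $E$ is the crease set of a convex piecewise affine function on $\mathbb R^2$.*

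**Proof.** Let $\tau_E$ be a unit tangent to $E$, and let $\mathcal H^1_E$ be the length measure on $E$. Define the symmetric positive semidefinite matrix-valued measure

$$\mathbf M=\sum_Em_E\,\tau_E^\perp\otimes\tau_E^\perp\,\mathcal H^1_E.$$

For every test function $\varphi$,

$$\int d\mathbf M\,(\nabla\varphi)^\perp=\sum_Em_E\tau_E^\perp\int_E\langle\tau_E,\nabla\varphi\rangle\,d\mathcal H^1=-\sum_y\varphi(y)\Big(\sum m_E\tau_{E,y}\Big)^\perp=0.$$

The rows of $\mathbf M$ are thus curl-free. Applying the Poincaré lemma twice, and using symmetry, we obtain a distribution $h$ with $\nabla^2h=\mathbf M$. Since $\mathbf M\succeq0$, it is a convex function. It is affine on each component of the complement of the network, and its gradient jumps across every $E$. ■

## References

[1] S. Adly, *Dry-friction inertial dynamics with implicit Hessian-driven damping: finite-time stabilization, shadowing, and proximal discretization*, arXiv:2608.22612 (2026).

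[2] S. Adly, H. Attouch, *Accelerated dynamics with dry friction via time scaling and averaging of doubly nonlinear evolution equations*, hal-04083299 (2023).

[3] S. Adly, H. Attouch, A. Cabot, *Finite time stabilization of nonlinear oscillators subject to dry friction*, in Nonsmooth Mechanics and Analysis, Adv. Mech. Math. 12, Springer (2006), pp. 289–304.

[4] L. A. Caffarelli, *The regularity of mappings with a convex potential*, J. Amer. Math. Soc., 5 (1992), pp. 99–104.

[5] O. Chodosh, V. Jain, M. Lindsey, L. Panchev, Y. A. Rubinstein, *On discontinuity of planar optimal transport maps*, J. Topol. Anal., 7 (2015), pp. 239–260; arXiv:1312.2929.

[6] A. Daniilidis, O. Ley, S. Sabourau, *Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions*, J. Math. Pures Appl., 94 (2010), pp. 183–199.

[7] W. Kaplan, *Close-to-convex schlicht functions*, Michigan Math. J., 1 (1952), pp. 169–185.

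[8] Z. Lewandowski, *Sur l'identité de certaines classes de fonctions univalentes, I, II*, Ann. Univ. Mariae Curie-Skłodowska Sect. A, 12 (1958) and 14 (1960).

[9] J. C. Maxwell, *On reciprocal figures, frames, and diagrams of forces*, Trans. Roy. Soc. Edinburgh, 26 (1870), pp. 1–40.

[10] R. McCann, A. Rakshit, *Discontinuities in optimal transport between nonconvex domains*, arXiv:2611.03950 (2026).

[11] G. W. Milton, *The set of forces that ideal trusses, or wire webs, under tension can support*, Int. J. Solids Struct., 128 (2017), pp. 272–281.

[12] A. Rakshit, A. Sen, *On the planar optimal transport problem*, arXiv:2611.28490 (2026).

[13] J. Urbas, *A remark on minimal Lagrangian diffeomorphisms and the Monge–Ampère equation*, Bull. Austral. Math. Soc., 76 (2007), pp. 215–218.

[14] J. G. Wolfson, *Minimal Lagrangian diffeomorphisms and the Monge–Ampère equation*, J. Differential Geom., 46 (1997), pp. 335–373.
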